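# The Price of Monotonicity in Best-of-Both-Worlds Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone bandit policies, for which lowering the losses of an arm never makes that arm less likely to be played in any round. Such policies yield truthful pay-per-click auctions, and it is a standing question whether constraints of this kind cost regret. We answer it for best-of-both-worlds learning: monotonicity preserves the optimal order of stochastic regret, but not the optimal constant. We first construct an exactly monotone policy with $\tilde{\mathcal O}(\sqrt{KT})$ adversarial regret and $\mathcal O(\sum_{i\ne i^*}\log T/\Delta_i)$ stochastic regret, up to a term independent of $T$. We then prove that no monotone policy with adversarial regret $T^{1-\Omega(1)}$ attains the Lai–Robbins constant. This holds already on a two-armed class where an unrestricted policy attains that constant together with $\tilde{\mathcal O}(\sqrt T)$ adversarial regret.

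## 1 Introduction

In the multi-armed bandit problem, a learner repeatedly plays one of $K$ arms and sees only the loss of that arm. The optimal regret is $\Theta(\sqrt{KT})$ for adversarial losses (Auer et al., 2002; Audibert and Bubeck, 2009). For stochastic losses it is logarithmic, with a known leading constant (Lai and Robbins, 1985). Best-of-both-worlds (BOBW) policies obtain both orders without being told the regime (Bubeck and Slivkins, 2012; Zimmert and Seldin, 2021).

When the arms belong to strategic agents, one also wants an arm never to be penalized for doing better. In pay-per-click auctions, monotonicity in the bids is necessary for truthfulness, and it is sufficient after a generic transformation (Babaioff et al., 2015). A similar requirement arises for forecasters who care about being selected in future rounds (Komiyama et al., 2025). Slivkins (2011) and Babaioff et al. (2014, 2015) asked, for each bandit setting, whether monotone rules can match the regret of unrestricted ones.

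The two regimes have been treated separately. Babaioff et al. (2015) obtained logarithmic regret for stochastic clicks by eliminating arms permanently. Babaioff et al. (2014) obtained regret of order $T^{2/3}$ for adversarial clicks. A recent preprint (arXiv:2612.32604) announces an optimal rule for adversarial clicks. We use none of its results and claim no improvement in the adversarial regime alone. To our knowledge, no monotone rule in the literature combines $\mathcal O(\log T)$ stochastic regret with sublinear adversarial regret.

**Table 1.** Regret orders, where $H=\sum_{i\ne i^*}1/\Delta_i$. Stochastic bounds omit terms independent of $T$. A dash means that we know of no logarithmic stochastic bound, or no sublinear adversarial bound.

| Reference | Monotone in | Stochastic | Adversarial |
|---|---|---|---|
| Zimmert and Seldin (2021) | not required | $H\log T$ | $\sqrt{KT}$ |
| Babaioff et al. (2014) | bids | – | $(K\log K)^{1/3}T^{2/3}$ |
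| Babaioff et al. (2015) | bids | $K\log T/\Delta_{\min}$ | – |
| arXiv:2612.32604 | bids | – | optimal (announced) |
| Theorem 5 | losses, hence bids | $H\log T$ | $\sqrt{KT}\log^{3/4}T$ |

**Contributions.** We give a monotone policy whose stochastic regret has the optimal order and whose adversarial regret is within a factor $\mathcal O(\log^{3/4}T)$ of optimal (Theorem 5). It yields a truthful auction with the same guarantees (Corollary 6). We also show that monotonicity, adversarial robustness and Lai–Robbins optimality cannot hold together (Theorem 7). On the same class of instances the last two are compatible (Proposition 8), so the loss is caused by monotonicity. Table 1 compares the upper bounds.

## 2 Preliminaries

There are $K\ge2$ arms and a known horizon $T\ge2$. The environment chooses a table $\ell\in[0,1]^{T\times K}$ in advance. In round $t$ the learner plays $i_t$ and observes $\ell_{t,i_t}$. The regret is

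$$\mathrm{Reg}_T=\max_{a\in[K]}\mathbb E\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,a}).$$

In the adversarial regime the table is arbitrary. In the stochastic regime its rows are i.i.d., and we assume a unique optimal arm $i^*$. We write $\Delta_i=\mathbb E[\ell_{t,i}-\ell_{t,i^*}]$, $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$ and $H=\sum_{i\ne i^*}1/\Delta_i$. Note that $H\ge K-1$. Constants in $\mathcal O(\cdot)$ are absolute.

### 2.1 Monotone policies

Let $y_{t,i}(\ell)$ be the probability that a policy plays arm $i$ in round $t$ on the table $\ell$. Write $\ell'\preceq_i\ell$ if the two tables agree outside column $i$ and $\ell'_{s,i}\le\ell_{s,i}$ for all $s$.

**Definition 1.** A policy is *monotone* if $\ell'\preceq_i\ell$ implies $y_{t,i}(\ell')\ge y_{t,i}(\ell)$ for every $t$.

Thus an arm cannot gain by underperforming, whichever rounds it values. In an auction with bids $b_i\in(0,1)$ and clicks $g_{t,i}\in\{0,1\}$, set $\ell_{t,i}=1-b_ig_{t,i}$. Definition 1 then makes the expected click count $\sum_tg_{t,i}y_{t,i}$ nondecreasing in $b_i$ for every click table. This weaker property is called *ex-post monotonicity*.

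### 2.2 Existing designs for BOBW policies

One family of BOBW policies regularizes importance-weighted loss estimates, as in Tsallis-INF (Zimmert and Seldin, 2021). Its monotonicity is unclear. Improving one arm changes how often the others are sampled, and hence changes the noise in their estimates. With only $\mathcal O(\log T)$ samples of a suboptimal arm, this noise is comparable to the arm's whole cumulative gap.

A second family tests for non-stochastic behavior and then switches or restarts (Bubeck and Slivkins, 2012; Auer and Chiang, 2016; Dann et al., 2023). Here improving an arm can move the restart time, and that can hurt the arm later.

Our policy uses both designs. Its switch is arranged so that the behavior after the switch does not depend on when the switch happened.

## 3 Proposed Policy

The policy selects a candidate arm, plays it, and probes the other arms occasionally. If some arm comes close to the candidate, it hands control to a base policy. We describe the estimator, the base policy and the switching rule in turn.

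### 3.1 Continuous loss estimator

Suppose an arm is observed when a uniform variable $u$ falls below $p$. The usual importance weight $\mathbb 1[u\le p]/p$ is discontinuous in $p$. We replace it by

$$z(u,p)=\frac2p\Big(1-\frac up\Big)_+ .$$

For $u<p$ we have $\partial_pz=2(2u/p-1)/p^2$. Hence $|\partial_pz|\le2/p^2$, so $z$ is $2$-Lipschitz as a function of $1/p$. Direct integration gives

$$\int_0^pz\,du=1,\qquad\int_0^pz^2\,du=\frac4{3p},\qquad\int_0^p\partial_pz\,du=0,\qquad\int_0^p(\partial_pz)^2\,du=\frac4{3p^3}.\tag{1}$$

Like geometric resampling (Neu and Bartók, 2016), this replaces $1/p$ by a random variable with mean $1/p$. We use the extra randomness to obtain continuity.

### 3.2 Base policy

Assume $T\ge K$. The policy $\mathrm{Base}(n)$ runs for $n\le T$ rounds with parameters

$$r=2\lceil2\log_2T\rceil,\qquad m_t=K+\min\{t,n/r\},\qquad\eta_t=\frac1{128r\sqrt{m_t}},\qquad\gamma_t=\frac K{2m_t}.$$

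Let $\phi_j(x)=(x_j-\lambda)^{-2}$, where $\lambda<\min_jx_j$ is chosen so that $\sum_j\phi_j(x)=1$. This is the Tsallis-INF map. Starting from $\hat L_1=0$, put

$$w_t=\phi(\eta_t\hat L_t),\qquad p_{t,j}=(1-\gamma_t)w_{t,j}+\gamma_t/K.$$

Each round has one of two types.

- **Learning round** (probability $\kappa=1-1/T$). With probability $\gamma_t$, *explore* by drawing $i_t$ uniformly. Otherwise draw $i_t\sim w_t$. Then draw $u$ uniformly from $[0,p_{t,i_t}]$ and add $\ell_{t,i_t}z(u,p_{t,i_t})$ to coordinate $i_t$ of $\hat L_t$.
- **Replay round** (probability $1/T$). Draw $s$ uniformly from $[T]$. If $s<t$ and round $s$ explored, play $i_s$ with probability $1-\ell_{s,i_s}$. In all other cases play a uniform arm. Leave $\hat L_t$ unchanged.

The small learning rate makes any violation of monotonicity by the learning rounds polynomially small. The replay rounds outweigh it. They use only forced-exploration samples, whose law is explicit, as do exploration-separated mechanisms (Babaioff et al., 2014) and the estimator of Lee and Yoo (2026) for arms without self-loops.

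**Lemma 2.** *$\mathrm{Base}(n)$ is monotone.*

**Lemma 3.** *On every table, $\mathrm{Base}(n)$ has regret $\mathcal O(\sqrt{Kn\log T})$. If the rows are independent and $\mathbb E[\ell_{t,j}-\ell_{t,i^*}]\ge\Delta_j/2$ for all $t$ and $j$, its regret is $\mathcal O(H\log^3T)$.*

The proofs are in Appendices A.1 and A.2. The switching rule removes the two extra logarithms.

### 3.3 Credits and the switching rule

Let $\Lambda=\lceil\sqrt{\log T}\rceil$ and $t_0=8K\Lambda^2$. For $t>t_0$ define

$$q_t(x)=\frac{4t}{\big(\max\{t/\Lambda,\ \min\{x,t\}\}\big)^2}\ \le\ \bar q_t:=\frac{4\Lambda^2}t\le\frac1{2K}.$$

Split the rounds after $t_0$ into blocks that start at $s_1=t_0+1$ and $s_{k+1}=s_k+\lfloor s_k/\Lambda\rfloor$. The last block is cut at $T$. Let $n_k$ be the length of block $k$.

In each round $t>t_0$, independently draw $j_t$ uniformly from $[K]$ and $u_t$ uniformly from $[0,1/K]$. Call $t$ a *probe round* if $u_t\le\bar q_t$. Given a candidate $c$, define for each $j\ne c$ the *credit* $X_{t,j}$ by $X_{t_0+1,j}=t_0+1$ and

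$$X_{t+1,j}=X_{t,j}+\mathbb 1[j_t=j]\,\ell_{t,j}\,z\big(u_t,q_t(X_{t,j})\big)-\mathbb 1[u_t>\bar q_t]\,\ell_{t,c}.\tag{2}$$

The credit estimates the lead of $c$ over $j$. The switching time $\tau$ is the first block start $s_k\le T$ with $\min_{j\ne c}X_{s_k,j}<3s_k/\Lambda$. If there is none, $\tau=T+1$.

**Algorithm 1.**

1. For $t\le t_0$, play the arms in round-robin order. Let $c$ have the smallest observed total loss, with ties broken by index.
2. For $t_0<t<\tau$, play $j_t$ if $j_t\ne c$ and $u_t\le q_t(X_{t,j_t})$. Otherwise play $c$. Update the credits by (2).
3. In each block $k$ with $s_k\ge\tau$, run a fresh copy of $\mathrm{Base}(n_k)$. In probe rounds, override its choice by $j_t$ and report loss $0$ to it.

Step 2 observes every loss that has a nonzero coefficient in (2). Step 3 restarts in every block, so its behavior in a block is the same whichever earlier time triggered the switch. Switching can therefore only hurt the candidate and only help the other arms.

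**Lemma 4.** *The credits have the following properties.*

*(a) Fix $c$ and all $(j_t,u_t)$. Then $X_{t,j}$ depends only on columns $j$ and $c$ of the table. It is nondecreasing in column $j$ and nonincreasing in column $c$.*

*(b) $X_{t,j}\ge t/\Lambda$ for $t_0<t\le\tau$.*

*(c) In the stochastic regime, for each $\alpha\ge1$ there is $C_\alpha$, depending only on $\alpha$, such that*

$$\mathbb E\big[\mathbb 1[t\le\tau]\,(t/X_{t,j})^\alpha\ \big|\ c=i^*\big]\le C_\alpha\Delta_j^{-\alpha}.$$

The proof is in Appendix A.3.

### 3.4 Theoretical guarantee

**Theorem 5.** *Algorithm 1 is monotone. In the adversarial regime it satisfies*

$$\mathrm{Reg}_T=\mathcal O\big(\sqrt{KT}\log^{3/4}T\big).$$

*In the stochastic regime it satisfies*

$$\mathrm{Reg}_T=\mathcal O\big(H\log T+H\min\{K\Delta_{\min}^{-12},\ \log^{9/2}T\}\big).$$

The proof is in Appendix B. For Bernoulli arms with means bounded away from $0$ and $1$, the leading term matches the bound of Lai and Robbins (1985) up to a constant factor.

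Babaioff et al. (2015, Theorems 4.1 and 4.5) show that, for any $\mu\in(0,1)$, an ex-post monotone rule can be turned into a mechanism with three properties. It is truthful in expectation over its own randomness for every click table. It is individually rational for every realization. Its allocation equals that of the rule with probability at least $1-K\mu$. Taking $\mu=1/(KT)$ adds at most $1$ to the regret.

**Corollary 6.** *There is an individually rational pay-per-click mechanism, truthful in expectation for every click table, whose welfare regret satisfies both bounds of Theorem 5.*

## 4 Lower bound

We now show that the constant in the stochastic bound cannot be made optimal. Let $K=2$. The losses of arm 1 are i.i.d. from a fixed law with mean $1/2$, such as $\mathrm{Ber}(1/2)$ or the constant $1/2$. In the instance $\nu_\theta$, arm 2 has i.i.d. $\mathrm{Ber}(\theta)$ losses, independent of those of arm 1.

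Let $d(\theta)=\mathrm{kl}(\theta,1/2)$, where $\mathrm{kl}$ is the Bernoulli divergence. For $\theta>1/2$ the Lai–Robbins constant is $(\theta-1/2)/d(\theta)$. Policies may depend on $T$.

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. Let $\rho\in(0,1)$. Suppose that a monotone policy*

*(i) has regret $o(T^a)$ on $\nu_\theta$ for all $a>0$ and $\theta\in(0,1/2)$, and*

*(ii) has adversarial regret at most $T^{1-\rho}$ for all large $T$.*

*Then for some $\theta\in[5/8,3/4]$,*

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(\nu_\theta)}{\log T}\ge(1+c_0\rho)\,\frac{\theta-1/2}{d(\theta)}.$$

*If arm 1 has constant loss $1/2$, it suffices that (ii) holds on tables with $\ell_{t,1}\equiv1/2$.*

**Intuition behind the lower bound.** Suppose arm 2 has loss $1$ until time $s$ and is $\mathrm{Ber}(\theta)$ afterwards. To stay robust, the learner must gather about $W$ nats of evidence against arm 2 by time $se^W$. It must also learn $\theta$ from scratch, which costs an amount that grows with $W$, as in universal coding (Rissanen, 1984). Monotonicity allows no more samples than on the stationary instance $\nu_\theta$. An asymptotically optimal policy spends only about $W$ nats there, so it cannot pay the extra cost. The proof is in Appendix C.

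Without monotonicity the obstruction disappears.

**Proposition 8.** *Suppose $\ell_{t,1}\equiv1/2$. There is a policy with adversarial regret $\mathcal O(\sqrt{T\log T})$, with regret at most $2$ on $\nu_\theta$ for $\theta<1/2$, and with*

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(\nu_\theta)}{\log T}\le\frac{\theta-1/2}{d(\theta)}\qquad\text{for all }\theta\in(1/2,1).$$

This policy is given in Appendix D. It combines universal portfolios (Cover, 1991) with the dual form of the divergence used by Honda and Takemura (2010).

## 5 Conclusion

Monotone policies can have near-optimal adversarial regret together with stochastic regret of the optimal order. Unlike unrestricted policies, they must give up the Lai–Robbins constant to do so.

Several gaps remain. Theorem 5 loses a factor $\log^{3/4}T$ in the adversarial regime, and its additive term is large for small gaps. Our proof gives an extremely small value of $c_0$, and we do not know the best constant. Finally, Theorem 7 uses monotonicity in the losses, and we do not claim it for rules that are monotone only in a single bid.

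## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.
- M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *J. ACM*, 2015.
- M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM J. Comput.*, 2014.
- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.
- T. Cover. Universal portfolios. *Mathematical Finance*, 1991.
- C. Dann, C.-Y. Wei and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. *COLT*, 2023.
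- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.
- P. Glasserman. *Gradient Estimation via Perturbation Analysis*. Kluwer, 1991.
- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- J. Komiyama, N. Mehta and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- J. Lee and H. Yoo. Nearly linear-time Follow-the-Perturbed-Leader for weakly observable graph bandits. arXiv:2611.04307, 2026.
- G. Neu and G. Bartók. Importance weighting without importance weights: an efficient algorithm for combinatorial semi-bandits. *JMLR*, 2016.
- *Optimal ex-post monotone allocation in adversarial multi-armed bandits.* arXiv:2612.32604, 2026.
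- J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 1984.
- A. Slivkins. Monotone multi-armed bandit allocations. *COLT*, 2011.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Proofs of Lemmas for Section 3

The parameters of the base policy satisfy

$$2^r\ge T^4,\qquad K^{1/r}\le2^{1/4},\qquad\gamma_t\le\frac12,\qquad\sum_{t=1}^n\frac1{m_t}\le\log T+r\le\frac{5r}4.\tag{3}$$

For $w=\phi(\eta L)$, implicit differentiation in the direction $v$ gives

$$\partial_vw_j=-2\eta w_j^{3/2}\big(v_j-\langle\pi,v\rangle\big),\qquad\pi_j=\frac{w_j^{3/2}}{\sum_kw_k^{3/2}}.\tag{4}$$

### A.1 Proof of Lemma 2

Fix $i$ and $s<t$. It suffices to show that $\partial y_{t,i}/\partial\ell_{s,i}\le0$. We follow an infinitesimal perturbation along the trajectory, as in perturbation analysis (Glasserman, 1991).

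**Step 1: the derivative process.** Regard $p_j=p_{h,j}(L)$ as a function of the state $L$ in round $h$. The transition operator of that round is

$$(P_hf)(L)=(1-\kappa)f(L)+\kappa\sum_j\int_0^{p_j}f\big(L+\ell_{h,j}z(u,p_j)e_j\big)\,du.$$

Let $f$ be continuously differentiable, and differentiate in the direction $v$. Since $z(p,p)=0$, the boundary terms sum to $\kappa f(L)\sum_j\partial_vp_j=0$. Therefore

$$\partial_v(P_hf)(L)=\mathbb E\langle\nabla f(L'),\,v+D\rangle,\tag{5}$$

where $L'$ is the next state. Here $D=\ell_{h,j}\,\partial_pz(u,p_j)\,(\partial_vp_j)\,e_j$ if a learning round plays $j$, and $D=0$ in a replay round.

Let $\mathrm{osc}(v)=\max_jv_j-\min_jv_j$. By (4) and $p_j\ge(1-\gamma_h)w_j$,

$$|\partial_vp_j|\le2\sqrt2\,\eta_hp_j^{3/2}\,\mathrm{osc}(v).$$

Using (1) and $p_j\ge1/(2m_h)$, we obtain for every $j$

$$\mathbb ED_j=0,\qquad\mathbb ED_j^2\le11\eta_h^2\,\mathrm{osc}(v)^2,\qquad|D_j|\le\frac{\mathrm{osc}(v)}{16r}.\tag{6}$$

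**Step 2: a moment bound.** Start in round $s+1$ from an arbitrary state with $v=e_i$, and update $v\leftarrow v+D$ in each round. Put

$$M=v-e_i,\qquad\Phi=8^{-r}+\sum_jM_j^r,\qquad N=\Phi^{1/r}.$$

Since $r$ is even, $\mathrm{osc}(v)\le1+2\|M\|_\infty\le10N$. Thus $|D_j|\le\delta:=10N/(16r)$, and $K^{1/r}\delta\le N/r$. By the inequalities of Hölder and Minkowski,

$$\sum_j(|M_j|+\delta)^{r-2}\le K^{2/r}(N+K^{1/r}\delta)^{r-2}\le\sqrt2\,eN^{r-2}\le4N^{r-2}.$$

Taylor's theorem and (6) bound the conditional mean of the next value of $\Phi$ by

$$\Phi+\frac{r^2}2\cdot4N^{r-2}\cdot1100\eta_h^2N^2=(1+2200r^2\eta_h^2)\Phi.$$

By (3), $2200r^2\sum_h\eta_h^2\le r\log2$. Hence $\mathbb E\Phi\le8^{-r}2^r=4^{-r}$ in round $t$.

**Step 3: learning rounds.** Let $f(L)=\phi_i(\eta_tL)$ and $V=P_{s+1}\cdots P_{t-1}f$. By (4),

$$\partial_vf\le2\eta_t(2\|M\|_\infty-1)_+\le2\eta_t2^r\Phi.$$

Iterating (5) gives $\partial_iV\le2\eta_t2^{-r}\le T^{-4}/64$ at every state.

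Among the transition operators, only $P_s$ depends on $\ell_{s,i}$. Moreover,

$$\frac{\partial(P_sV)(L)}{\partial\ell_{s,i}}=\kappa\int_0^{p_i}z(u,p_i)\,\partial_iV\big(L+\ell_{s,i}z(u,p_i)e_i\big)\,du\le\frac1{64T^4}.$$

It follows that $\partial\,\mathbb Ep_{t,i}/\partial\ell_{s,i}\le T^{-4}/64$.

**Step 4: replay rounds.** Given that $t$ is a replay round, arm $i$ is played with probability

$$\frac1K+\frac\kappa T\sum_{h<t}\frac{\gamma_h}K\sum_j(1-\ell_{h,j})\Big(\mathbb 1[j=i]-\frac1K\Big).$$

Since $\gamma_s/K=1/(2m_s)\ge1/(4T)$, its derivative in $\ell_{s,i}$ is at most $-\kappa/(8T^2)$. Combining the two types of round,

$$\frac{\partial y_{t,i}}{\partial\ell_{s,i}}\le\frac\kappa{64T^4}-\frac\kappa{8T^3}<0.\qquad\blacksquare$$

### A.2 Proof of Lemma 3

We adapt the analysis of Zimmert and Seldin (2021). Fix an arm $a$. Let $S_t=\sum_{j\ne a}\sqrt{w_{t,j}}$, $\hat\ell_t=\hat L_{t+1}-\hat L_t$, $\beta_t=1/\eta_t$ and $\beta_0=0$. Define

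$$\Psi_t(L)=\min_{w}\Big\{\langle w,L\rangle-2\beta_t\Big(\sum_j\sqrt{w_j}-1\Big)\Big\},$$

where $w$ ranges over the simplex. Then $\nabla\Psi_t(\hat L_t)=w_t$, $\Psi_n(L)\le L_a$, and

$$\Psi_{t-1}(\hat L_t)-\Psi_t(\hat L_t)\le2(\beta_t-\beta_{t-1})S_t.$$

Put $\sigma_t=\langle w_t,\hat\ell_t\rangle-\Psi_t(\hat L_{t+1})+\Psi_t(\hat L_t)$. Telescoping gives

$$\sum_t\langle w_t-e_a,\hat\ell_t\rangle\le\sum_t\big(\sigma_t+2(\beta_t-\beta_{t-1})S_t\big).$$

Suppose $\hat\ell_t=\zeta e_j$, and let $\omega(x)=\phi_j(\eta_t(\hat L_t+xe_j))$. Then $\sigma_t=\int_0^\zeta(\omega(0)-\omega(x))\,dx$. By (4),

$$0\le-\omega'=2\eta_t\omega^{3/2}(1-\pi_j)\le2\eta_t\min\{\omega,1-\omega\}^{3/2}.$$

Hence $\sigma_t\le\eta_tw_{t,j}^{3/2}\zeta^2$. By (1) and $p_{t,j}\ge w_{t,j}/2$, arm $j$ contributes at most $\frac83\eta_t\sqrt{w_{t,j}}$ to the conditional mean of $\sigma_t$. For $j=a$ and $w_{t,a}<1/2$, this is at most $\frac83\eta_tS_t$, because $\sqrt{1-w_{t,a}}\le S_t$.

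If $j=a$ and $w_{t,a}\ge1/2$, then $\zeta\le8$. The function $(1-\omega)^{-1/2}\ge1$ decreases at rate at most $\eta_t\le1/128$. So $(1-\omega)^{3/2}$ at most doubles on $[0,\zeta]$, and $\sigma_t\le2\eta_t(1-w_{t,a})^{3/2}\zeta^2$. Arm $a$ then contributes at most $\frac{32}3\eta_t(1-w_{t,a})^{3/2}\le\frac{16}3\eta_tS_t$.

In all cases $\mathbb E\sigma_t\le8\eta_t\mathbb ES_t$. Since $\hat\ell_t$ has conditional mean $\kappa\ell_t$,

$$G:=\kappa\,\mathbb E\sum_t\langle w_t-e_a,\ell_t\rangle\le\sum_tb_t\,\mathbb ES_t,\qquad b_t=2(\beta_t-\beta_{t-1})+8\eta_t.\tag{7}$$

The regret against $a$ is at most $G+1+\sum_t\gamma_t\le G+1+Kr$.

For an arbitrary table, use $S_t\le\sqrt K$, $\beta_n\le128r\sqrt{K+n/r}$ and $\sum_t\eta_t\le\sqrt n$. The regret is $\mathcal O(Kr+\sqrt{Knr})$. It is also at most $n$, and $\min\{n,Kr\}\le\sqrt{Knr}$. This proves the first claim.

For the second claim take $a=i^*$, and let $A=\mathbb E\sum_t\sum_j\Delta_jw_{t,j}$. By independence of the rows, $A\le4G$. We have $b_1S_1=\mathcal O(Kr)$. For $t\ge2$ we have $\beta_t-\beta_{t-1}\le64r/\sqrt t$, so $\sum_{t\ge2}b_t^2=\mathcal O(\log^3T)$. The Cauchy–Schwarz inequality applied to (7) gives

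$$G\le\mathcal O(Kr)+\mathcal O\Big(\sqrt{GH\log^3T}\Big).$$

Hence $G=\mathcal O(H\log^3T)$. $\blacksquare$

### A.3 Proof of Lemma 4

(a) The map $x\mapsto1/q_t(x)$ is $\frac12$-Lipschitz, and $z$ is $2$-Lipschitz in $1/p$. Thus $x\mapsto x+\ell_{t,j}z(u_t,q_t(x))$ is nondecreasing. The right side of (2) is also nondecreasing in $\ell_{t,j}$ and nonincreasing in $\ell_{t,c}$. The claim follows by induction on $t$.

(b) The claim holds at $t=s_1$. If $s_k<\tau$, then $X_{s_k,j}\ge3s_k/\Lambda$. A credit falls by at most $1$ per round. So $X_{t,j}\ge2s_k/\Lambda\ge t/\Lambda$ for $s_k\le t\le s_{k+1}$.

(c) Condition on $c=i^*$, an event independent of the rows after $t_0$. Let $Y_t=X_{t,j}/t$ and $D=X_{t+1,j}-X_{t,j}$. Write $\mathbb E_t$ for expectation given the past, and work on the event $\{t<\tau\}$.

By (b), $1/q_t(X_{t,j})\le tY_t^2/4$ and $tY_t^2\ge t/\Lambda^2\ge1$. So (1) gives

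$$\mathbb E_tD\ge\Delta_j,\qquad\mathbb E_tD^2\le1+\frac4{3q_t(X_{t,j})}\le2tY_t^2.$$

In particular $\mathbb E_t(D-Y_t)^2\le4(t+1)Y_t^2$. We also have $Y_{t+1}-Y_t=(D-Y_t)/(t+1)$. Since $D\ge-1$ and $X_{t,j}\ge16$, we have $Y_{t+1}\ge Y_t/2$.

Let $f(y)=(\Delta_j/y)^\alpha$ and $A_\alpha=\alpha+2^{\alpha+3}\alpha(\alpha+1)$. Taylor's theorem yields

$$\mathbb E_tf(Y_{t+1})\le f(Y_t)+\frac{f(Y_t)}{t+1}\Big(A_\alpha-\frac{\alpha\Delta_j}{Y_t}\Big)\le\frac{t\,f(Y_t)+C_\alpha}{t+1},$$

where $C_\alpha=\sup_{x>0}x^\alpha(A_\alpha+1-\alpha x)\in[1,\infty)$. Since $f(Y_{t_0+1})\le1$, induction gives $\mathbb E[\mathbb 1[t\le\tau]f(Y_t)]\le C_\alpha$. $\blacksquare$

## B Proof of Theorem 5

### B.1 Monotonicity

The first $t_0$ plays do not depend on the table. Fix $t>t_0$ and an arm $i$, and condition on all the pairs $(j_s,u_s)$. Then $c$, $\tau$ and the credits are functions of the table.

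Let $a_{t,i}$ be the probability that the base copy for the block of $t$ chooses $i$ in round $t$. It does not depend on $c$ or $\tau$. Assign a status to arm $i$ as follows. The last two columns give the probability of playing $i$.

| Status | Condition | Probe round | Other round |
|---|---|---|---|
| 0 | $t<\tau$, $c\ne i$ | $\mathbb 1[j_t=i,\ u_t\le q_t(X_{t,i})]$ | $0$ |
| 1 | $t\ge\tau$ | $\mathbb 1[j_t=i]$ | $a_{t,i}$ |
| 2 | $t<\tau$, $c=i$ | $1-\mathbb 1[j_t\ne i,\ u_t\le q_t(X_{t,j_t})]$ | $1$ |

In both columns, a higher status gives at least as large a probability, whatever the values of the credits and of $a_{t,i}$.

Now pass to a table $\ell'\preceq_i\ell$, and mark the new quantities with primes. Step 1 of the algorithm leaves three cases.

- **$c=c'\ne i$.** By Lemma 4(a), the credit of $i$ does not increase and the other credits are unchanged. So $\tau'\le\tau$.
- **$c=c'=i$.** No credit decreases. So $\tau'\ge\tau$.
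- **$c\ne i=c'$.** The old status is at most $1$ and the new status is at least $1$.

The status of $i$ therefore never falls. If it stays at $0$ or $2$, the probability does not fall, by Lemma 4(a) and because $q_t$ is nonincreasing. If it stays at $1$, apply Lemma 2 to the block's table with its probe rows set to zero. Averaging over $(j_s,u_s)$ proves monotonicity.

### B.2 Adversarial regime

The initial phase costs at most $\min\{t_0,T\}\le\sqrt{t_0T}=\mathcal O(\sqrt{KT\log T})$. So assume $T>t_0$. The expected number of probe rounds is

$$B=\sum_{t>t_0}K\bar q_t\le\frac{t_0}2\log\frac T{t_0}\le\sqrt{t_0T}.$$

For $a\ne c$, Lemma 4(b), equations (1) and (2), and optional stopping give

$$0\le\mathbb EX_{\tau,a}\le t_0+1+B+\mathbb E\sum_{t_0<t<\tau}(\ell_{t,a}-\ell_{t,c}).$$

Step 2 plays $c$ outside probe rounds. Hence, for every table and every arm $a$,

$$\mathbb E\sum_{t_0<t<\tau}(\ell_{t,i_t}-\ell_{t,a})\le t_0+1+2B.\tag{8}$$

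The event $\{\tau\le s_k\}$ is determined before block $k$. Conditioning on this event and on the probe rounds of the block, Lemma 3 applies. So Step 3 costs at most

$$B+\sum_k\mathcal O\big(\sqrt{Kn_k\log T}\big).$$

Since $s_{k+1}\ge(1+\frac1{2\Lambda})s_k$ and $n_k\le s_k/\Lambda$, we have $\sum_k\sqrt{n_k}=\mathcal O(\sqrt{\Lambda T})$. The total regret is $\mathcal O(\sqrt{K\Lambda T\log T})=\mathcal O(\sqrt{KT}\log^{3/4}T)$.

### B.3 Stochastic regime

The initial phase costs at most $8\Lambda^2\sum_j\Delta_j=\mathcal O(H\log T)$. Again assume $T>t_0$.

For $x>0$ we have $q_t(x)\le\frac4t(1+(t/x)^2)$. By Lemma 4(c) with $\alpha=2$, the cost of Step 2 given $c=i^*$ is

$$\sum_{j\ne i^*}\Delta_j\sum_{t>t_0}\mathbb E\big[\mathbb 1[t<\tau]\,q_t(X_{t,j})\ \big|\ c=i^*\big]=\mathcal O(H\log T).$$

It remains to count Step 2 when $c\ne i^*$, and Step 3. Applying (8) to each table, the former costs $\mathcal O(K\Lambda^4)\Pr(c\ne i^*)$.

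There are $\mathcal O(\Lambda\log T)=\mathcal O(\Lambda^3)$ blocks. Each base copy sees independent rows with mean gaps $(1-K\bar q_t)\Delta_j\ge\Delta_j/2$. By Lemma 3, Step 3 costs at most

$$\Pr(\tau\le T)\big(B+\mathcal O(\Lambda^3H\log^3T)\big).$$

Together these two costs are $\mathcal O(H\Lambda^9\varepsilon)$, where $\varepsilon=\Pr(c\ne i^*\text{ or }\tau\le T)$.

By Hoeffding's inequality,

$$\Pr(c\ne i^*)\le Ke^{-4\Lambda^2\Delta_{\min}^2}=\mathcal O\big(K(\Lambda\Delta_{\min})^{-12}\big).$$

If $\tau=s_k$, then $s_k/X_{s_k,j}>\Lambda/3$ for some $j$. Lemma 4(c) with $\alpha=12$, Markov's inequality and a union bound give

$$\Pr(\tau\le T\mid c=i^*)=\mathcal O\big(K\Lambda^3(\Lambda\Delta_{\min})^{-12}\big).$$

Thus $\Lambda^9\varepsilon=\mathcal O(\min\{K\Delta_{\min}^{-12},\Lambda^9\})$, which completes the proof. $\blacksquare$

## C Proof of Theorem 7

We use the standard change-of-measure inequality (see Garivier et al., 2019). Suppose environments $P$ and $Q$ differ only in that, in certain rounds, arm 2 is $\mathrm{Ber}(\theta)$ under $P$ and $\mathrm{Ber}(\theta')$ under $Q$. Let the event $A$ be determined by the history of the first $n$ rounds. Let $N$ count the plays of arm 2 in the differing rounds up to $n$. The chain rule and data processing give

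$$\mathbb E_P[N]\,\mathrm{kl}(\theta,\theta')\ge P(A)\log\frac1{Q(A)}-\log2.\tag{9}$$

Let $\Theta$ consist of $J=\lceil e^{300}\rceil$ equally spaced points from $5/8$ to $3/4$. Fix an even integer $W\ge8$ so large that

$$2W2^{-W/2}+2e^{-W/(16J)^2}\le\frac1{2W}.\tag{10}$$

We prove the theorem with $c_0=1/W$. Write $n_\theta(a,b]$ for the expected number of plays of arm 2 in rounds $(a,b]$ under $\nu_\theta$. Suppose for contradiction that

$$d(\theta)\,n_\theta(0,T]\le(1+\rho/W+o(1))\log T\qquad\text{for all }\theta\in\Theta.\tag{11}$$

All $o(1)$ terms refer to $T\to\infty$. Below, $k$ ranges over $\{W+1,\dots,2W\}$, and $\mathrm{avg}$ denotes the average over the $JW$ pairs $(\theta,k)$. Put $\bar k=\mathrm{avg}(k\log2)\le2W$.

**Step 1: a time after which arm 2 is rarely played.** Let $a_0=\lceil(1-\rho)\log_2T\rceil$. Let $A$ be the event that arm 1 is played in more than half of the first $2^{a_0}$ rounds.

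By (11), $A$ has probability $1-o(1)$ under $\nu_\theta$ for $\theta\in\Theta$. By assumption (i), it has probability at most $T^{-(1-\rho)+o(1)}$ under $\nu_{\theta'}$ for each fixed $\theta'\in(0,1/2)$. Apply (9) and then let $\theta'\uparrow1/2$. This gives

$$d(\theta)\,n_\theta(0,2^{a_0}]\ge(1-\rho-o(1))\log T.$$

Subtracting from (11),

$$d(\theta)\,n_\theta(2^{a_0},T]\le\rho\,(1+1/W+o(1))\log T.$$

There are $(\rho-o(1))\log_2T$ integers $a$ with $a_0\le a\le\log_2T-2W-1$. For fixed $k$, each round lies in at most $k+1$ of the windows $(2^a,2^{a+k+1}]$. So for large $T$, the mean over $a$ of $d(\theta)\,n_\theta(2^a,2^{a+k+1}]$ is at most

$$(k+1)(1+1/W+o(1))\log2\le k\log2+4.$$

Hence there is $s=2^a\ge T^{1-\rho}$ with $2^{2W+1}s\le T$ and

$$\mathrm{avg}\big(d(\theta)\,n_\theta(s,2^{k+1}s]\big)\le\bar k+4.\tag{12}$$

**Step 2: monotonicity and robustness.** Let $P_\theta$ be $\nu_\theta$ with the first $s$ losses of arm 2 replaced by $1$. Let $N_k$ count the plays of arm 2 in $(s,2^{k+1}s]$. Applying monotonicity to each realization of the table gives

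$$\mathbb E_{P_\theta}N_k\le n_\theta(s,2^{k+1}s].\tag{13}$$

This is the only use of monotonicity.

Let $\theta_0=1/2-1/W$ and $Q=P_{\theta_0}$. Let $M$ count the plays of arm 1 after round $s$. The regret against arm 2 under $Q$ is at least $\mathbb E_QM/W-s/2$. By assumption (ii) it is at most $s$. So $\mathbb E_QM\le2Ws$.

Let $E_k$ be the event that arm 1 is played at least $2^ks$ times in $(s,2^{k+1}s]$. Considering the largest $k$ for which $E_k$ occurs shows that $\sum_k2^ks\,\mathbb 1[E_k]\le2M$. Therefore

$$\sum_k2^kQ(E_k)\le4W.\tag{14}$$

**Step 3: the samples identify $\theta$.** Let $A_{\theta,k}$ be the event that all of the following hold:

- $E_k$ occurs;
- $N_k\ge W/2$;
- the mean of the first $W/2$ observed losses of arm 2 after round $s$ is within $1/(16J)$ of $\theta$.

For fixed $k$, these events are disjoint subsets of $E_k$. By (14) and Jensen's inequality,

$$\mathrm{avg}\,\log\frac1{Q(A_{\theta,k})}\ge\bar k-\log\mathrm{avg}\big(2^kQ(A_{\theta,k})\big)\ge\bar k+\log\frac J4.\tag{15}$$

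We claim that $P_\theta(A_{\theta,k})\ge1-1/W$ for large $T$. There are three ways to fail.

First, if $E_k$ fails then $N_k>s$. By (11) and (13), this has probability $\mathcal O(\log T)/s=o(1)$.

Second, since $\theta\le3/4$ and $\theta_0\ge3/8$, each observation of arm 2 after round $s$ multiplies the likelihood ratio of $P_\theta$ to $Q$ by at most $2$. With (14) this gives

$$P_\theta(E_k,\ N_k<W/2)\le2^{W/2}Q(E_k)\le2W2^{-W/2}.$$

Third, the successive observations of arm 2 after round $s$ are i.i.d. By Hoeffding's inequality, the probability that $W/2$ of them are made and their mean misses the stated interval is at most $2e^{-W/(16J)^2}$.

The claim now follows from (10).

**Step 4: the contradiction.** Pinsker's inequality gives $d(\theta)\ge1/32$ on $\Theta$. Hence

$$\mathrm{kl}(\theta,\theta_0)\le d(\theta)-\log(1-2/W)\le d(\theta)+3/W\le(1+96/W)\,d(\theta).$$

Apply (9) to $P_\theta$, $Q$ and $A_{\theta,k}$, and average over $(\theta,k)$. Using (12), (13) and (15),

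$$\Big(1+\frac{96}W\Big)(\bar k+4)\ge\Big(1-\frac1W\Big)\Big(\bar k+\log\frac J4\Big)-\log2.$$

Since $\bar k\le2W$ and $W\ge8$, this implies $\frac78\log(J/4)\le247$. That is false for $J\ge e^{300}$. So (11) fails for some $\theta\in\Theta$. The theorem follows because $\mathrm{Reg}_T(\nu_\theta)=(\theta-1/2)\,n_\theta(0,T]$. $\blacksquare$

## D Proof of Proposition 8

Let $D_t=\ell_{t,2}-1/2$. For $\lambda\in[0,2]$ define

$$F_t(\lambda)=\prod_{s<t:\,i_s=2}(1+\lambda D_s)\ge0,\qquad X_t=\int_0^2F_t(\lambda)\,d\lambda,\qquad Z_t=\int_0^2\lambda F_t(\lambda)\,d\lambda.$$

The policy plays arm 2 with probability $1/(1+Z_t)$.

Given the past and the table, $X_{t+1}-X_t$ has mean $D_tZ_t/(1+Z_t)$. This is $D_t$ times the probability of playing arm 1. So the regret against arm 2 equals $X_1-\mathbb EX_{T+1}\le2$. The same identity gives $\mathbb EX_{T+1}\le2+T/2$.

For a closed interval $I\subset(0,2)$, Jensen's inequality now yields

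$$\frac1{|I|}\int_I\mathbb E\sum_{t:\,i_t=2}\log(1+\lambda D_t)\,d\lambda\le\log\frac{2+T/2}{|I|}.\tag{16}$$

Let $R=\mathbb E\sum_{t:\,i_t=2}D_t$ be the regret against arm 1. Take $I=[\eta/2,3\eta/2]$ with $\eta=\min\{1/2,\sqrt{(\log T)/T}\}$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the left side of (16) is at least $\eta R-\eta^2T$. Thus $R=\mathcal O(\sqrt{T\log T})$.

Under $\nu_\theta$ with $\theta\in(1/2,1)$, the integrand in (16) equals $n_\theta(0,T]$ times

$$\theta\log(1+\lambda/2)+(1-\theta)\log(1-\lambda/2).$$

This function is continuous and equals $d(\theta)$ at $\lambda=4\theta-2$. Let $T\to\infty$, and then shrink $I$ to this point. We obtain $\limsup_Tn_\theta(0,T]/\log T\le1/d(\theta)$, as required. $\blacksquare$
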